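\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[remark]{Example}

\def\G{{\mathfrak G}}
\def\Haar{{\sf H}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\T{{\mathbb T}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\SO{{\rm SO}}
\def\TV{{\rm TV}}
\def\Tr{{\rm Tr}}
\def\err{{\rm err}}
\def\dist{{\rm dist}}
\def\de{{\rm d}}
\def\ee{{\rm e}}
\def\eps{{\varepsilon}}

\title{Group Synchronization on Grids with Singular Noise:\\ the Critical Exponent $2d/(d-1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
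Uniformly random elements of a compact matrix group are placed on the vertices of $\Z^d$, $d\ge2$, and their differences across edges are observed under i.i.d.\ multiplicative noise. Abbe, Massouli\'e, Montanari, Sly and Srivastava showed that distant elements cannot be compared if the noise is strong, or if $d=2$ and the group is $\SO(2)$. Both results require the noise to have a density. We ask how singular it may be.

Call the noise $p$-regular if its law is absolutely continuous with respect to a measure with $p$-summable Fourier coefficients, and let $p_d=2d/(d-1)$. For every infinite compact matrix group we construct $p_d$-regular noise under which all differences can be recovered \emph{exactly}. For $p$-regular noise with $p<p_d$, exact recovery is impossible; if moreover $d=2$ and the group is connected, even weak recovery is impossible. Thus, for nontrivial connected groups, the Mermin--Wagner theorem for synchronization on $\Z^2$ holds for all $p$-regular noise if and only if $p<4$. The same exponent governs strong noise: for infinite groups, closeness to pure noise in the Fourier $\ell^p$ norm rules out weak recovery if and only if $p\le p_d$.
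\end{abstract}

\section{Introduction}

Let $\G$ be a closed group of orthogonal matrices, with Haar probability measure $\Haar$. Attach independent elements $\theta_x\sim\Haar$ to the vertices of $\Z^d$, $d\ge2$. For each edge $(x,y)$, with $y-x\in\{e_1,\dots,e_d\}$, we observe
\begin{align}
Y_{xy}=\theta_x^{-1}\theta_y\,Z_{xy}\,,\label{eq:model}
\end{align}
where the $Z_{xy}$ are i.i.d.\ with law $\nu$ and independent of $\theta$. The \emph{weak recovery} problem is to estimate $\theta_x^{-1}\theta_y$ better than by chance when $x$ and $y$ are far apart.

Abbe, Massouli\'e, Montanari, Sly and Srivastava \cite{AMMSS} proved that this can be done for weak unbiased noise when $d\ge3$, a result later used by Garban and Spencer \cite{GS} to establish symmetry breaking on the Nishimori line. They also proved two impossibility theorems. The first applies in any dimension, when $\nu$ has a density bounded below by a constant close enough to one. The second is of Mermin--Wagner type \cite{MW}: it applies to $\SO(2)$ in $d=2$ at any noise level, when $\nu$ has a positive $C^2$ density. They expected the latter to extend to other continuous groups, and other graphs of the same dimension to behave like the grid.

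Some hypothesis on $\nu$ is needed, since a point mass is no noise at all. But much lies between a point mass and a smooth density.

\begin{example}\label{ex:circle}
Let $\G=\SO(2)$ and suppose that $|\hat\nu(n)|=O(|n|^{-s})$ for some $s>0$. If $s>1/2$ then $\nu$ has a density. For each $s<1/2$ there are such measures supported on sets of measure zero \cite{Sal}.
\end{example}

\begin{example}\label{ex:rot}
Let $\G=\SO(3)$, and let $Z_{xy}$ be a rotation by a fixed angle $\phi\in(0,\pi]$ about a uniformly random axis. This noise is isotropic and has no atoms, but it is supported on a surface.
\end{example}

To our knowledge, existing methods do not treat such singular noise.

\smallskip\noindent\emph{Mermin--Wagner theorems.} The classical proofs \cite{DS,Pfi} need a smooth interaction. Ioffe, Shlosman and Velenik \cite{ISV} allow continuous interactions and certain integrable singularities; they also exhibit non-invariant Gibbs states for a hard-core interaction without disorder. Mi{\l}o\'s and Peled \cite{MP} treat random surfaces with hard-core constraints. The recent proofs of exponential decay for the planar $O(n)$ models, $n\ge3$ \cite{OAI,DHY}, concern the usual smooth interaction. In all of these works the weight of an edge is a function, whereas for singular $\nu$ it is a singular measure.

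\smallskip\noindent\emph{Information percolation.} Abbe and Boix-Adser\`a \cite{AB} and Polyanskiy and Wu \cite{PW} improved the strong noise bound of \cite{AMMSS}. They compare with a percolation whose parameter is a contraction coefficient of the channel. A singular measure is singular to almost all of its translates, so for singular noise this coefficient equals one.

\smallskip\noindent\emph{Exact recovery.} For continuous groups, exact recovery has been studied in outlier models, where a positive fraction of the edges carry no noise \cite{Sin,LS}. The examples above have no such edges.

\smallskip
This leads to the following question.
\begin{quote}
\emph{How singular can the noise be before the two impossibility theorems fail?}
\end{quote}
We answer it on the scale of Fourier summability. Say that $\nu$ is $p$-regular if it is absolutely continuous with respect to a measure whose Fourier coefficients are $p$-summable (Definition \ref{def:reg}). For $p=2$ this just means that $\nu$ has a density. The critical exponent is
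\[
p_d=\frac{2d}{d-1}\,.
\]
\begin{description}
\item[At the critical exponent.] For every infinite $\G$ there is $p_d$-regular noise under which all the differences $\theta_x^{-1}\theta_y$ can be recovered without error. It can be taken arbitrarily close to $\Haar$ in the Fourier $\ell^p$ norm, for any given $p>p_d$.
\item[Strong noise.] If $\nu$ is close enough to $\Haar$ in the Fourier $\ell^{p_d}$ norm, then information decays exponentially with distance. The bound does not depend on $\G$.
\item[Below the critical exponent.] If $\nu$ is $p$-regular with $p<p_d$, exact recovery is impossible. If in addition $d=2$ and $\G$ is connected, weak recovery is impossible, however weak the noise.
\item[Dependence on the lattice.] For every nontrivial connected $\G$, there is a noise law that permits exact recovery on the triangular lattice and does not permit weak recovery on the square lattice.
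\end{description}
On $\Z^2$, the critical decay rate in Example \ref{ex:circle} is $s=1/4$, and weak recovery is impossible in Example \ref{ex:rot}.

Section \ref{sec:results} gives precise statements. Section \ref{sec:forests} proves the inequality behind the impossibility results. Section \ref{sec:example} constructs the noise that permits exact recovery, and Section \ref{sec:plane} treats $p<p_d$. The remaining proofs are in the appendices.

\medskip\noindent{\bf Notations.} Densities on $\G$ and its powers are taken with respect to Haar measure, and we identify a density with the measure it defines. Distances in $\G$ are Frobenius distances, which are invariant under left and right multiplication. A function of several group elements is \emph{invariant} if it is unchanged when all of them are multiplied on the left by a common element. For probability measures, $\|\mu-\mu'\|_{\TV}=\sup_A|\mu(A)-\mu'(A)|$.

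\section{Main results}\label{sec:results}

For a finite signed measure $\eta$ on $\G$ and $2\le p<\infty$, let
\begin{align}
\|\eta\|_p=\Big(\sum_\pi \dim(\pi)\,\Tr\,|\hat\eta(\pi)|^p\Big)^{1/p},\qquad \hat\eta(\pi)=\int\pi(z)\,\eta(\de z)\,,
\end{align}
where $\pi$ runs over the irreducible unitary representations. For $\SO(2)$ this is the $\ell^p$ norm of the Fourier coefficients. In general it is the Schatten $p$-norm of the operator $A_\eta\varphi(g)=\int\varphi(gz)\eta(\de z)$ on $L^2(\G)$, and we write $\|\eta\|_{\rm op}$ for the operator norm of $A_\eta$. The norm $\|\eta\|_p$ is non-increasing in $p$, and $\|\eta\|_2$ is the $L^2$ norm of the density of $\eta$. Also $|\eta(\G)|\le\|\eta\|_{\rm op}\le\min(\|\eta\|_p,|\eta|(\G))$.

\begin{definition}\label{def:reg}
The law $\nu$ is \emph{$p$-regular} if $\nu\ll\nu'$ for some probability measure $\nu'$ with $\|\nu'\|_p<\infty$.
\end{definition}

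An estimator is a family of measurable maps $Y\mapsto T_{xy}(Y)\in\G$. \emph{Exact recovery} is possible if some estimator satisfies $T_{xy}(Y)=\theta_x^{-1}\theta_y$ almost surely for all $x,y$. As in \cite{AMMSS}, \emph{weak recovery} is possible if some estimator satisfies
\begin{align}
\liminf_{\|x-y\|\to\infty}\big\|\prob\big(\theta_xT_{xy}(Y)\theta_y^{-1}\in\cdot\,\big)-\Haar\big\|_{\TV}>0\,.\label{eq:weak}
\end{align}
Our impossibility results bound the quantity
\begin{align}
\Delta(x,y)=\big\|{\rm Law}(\theta_x^{-1}\theta_y,\,Y)-\Haar\otimes{\rm Law}(Y)\big\|_{\TV}\,.
\end{align}
It dominates the distance in \eqref{eq:weak} for every estimator. Indeed, with $D=\theta_x^{-1}\theta_y$, the element $\theta_x$ is independent of $(D,Y)$, and $\theta_xT_{xy}(Y)D^{-1}\theta_x^{-1}$ becomes uniform if $D$ is replaced by an independent uniform element.

We begin with the example.

\begin{theorem}\label{thm:example}
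Let $\G$ be infinite and $d\ge2$. Fix a bounded probability density $f$ on $\G$, an exponent $p>p_d$, and $\eps>0$. There is a noise law $\nu$ for which exact recovery on $\Z^d$ is possible, and such that:
\begin{enumerate}
\item $\|\nu-f\|_p\le\eps$, and $\|\nu\|_q<\infty$ for every $q>p_d$.
\item $\nu\ll\nu'$ for a probability measure $\nu'$ with $\|\nu'-f\|_{p_d}\le\eps$. In particular, $\nu$ is $p_d$-regular.
\item If $\G=\SO(2)$ and $f$ is a step function, then $|\hat\nu(n)|=O(|n|^{-s})$ for every $s<1/p_d$.
\end{enumerate}
The same holds, with $p_d$ replaced by $3$, on the triangular lattice, that is, $\Z^2$ with the additional edges $(x,x+e_1+e_2)$.
\end{theorem}

The next two theorems extend the two impossibility results of \cite{AMMSS} up to this exponent.

\begin{theorem}\label{thm:noisy}
For any $\G$ and $d\ge2$, suppose that $\varrho:=2\ee d\,\|\nu-\Haar\|_{p_d}<1$. Then, whenever $\|x-y\|_\infty\ge2$,
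\[
\Delta(x,y)\le\frac{4\,\varrho^{\|x-y\|_1}}{1-\varrho}\,.
\]
\end{theorem}

For $\G=\Z_2$ this is weaker than the bounds of \cite{AB,PW}. Its purpose here is the exponent $p_d>2$, which admits singular noise.

\begin{theorem}\label{thm:plane}
Let $\G$ be infinite, $d\ge2$, and let $\nu$ be $p$-regular for some $p<p_d$.
\begin{enumerate}
\item If $\|x-y\|$ is large enough, every estimator has $\prob(T_{xy}(Y)=\theta_x^{-1}\theta_y)=0$.
\item If $d=2$ and $\G$ is connected, there is $C=C(\G,\nu)$ such that, for $\|x-y\|\ge2$,
\[
\Delta(x,y)\le \frac{C}{\sqrt{\log\|x-y\|}}\,.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $\G$ be nontrivial and connected, $d\ge2$, and $2\le p<\infty$.
\begin{enumerate}
\item Exact recovery on $\Z^d$ is impossible for all $p$-regular noise if and only if $p<p_d$.
\item Weak recovery on $\Z^2$ is impossible for all $p$-regular noise if and only if $p<4$.
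\item There is $c>0$ such that $\|\nu-\Haar\|_p\le c$ rules out weak recovery on $\Z^d$ if and only if $p\le p_d$.
\item For some $\nu$, exact recovery is possible on the triangular lattice and weak recovery is impossible on $\Z^2$.
\end{enumerate}
Points 1 and 3 hold for every infinite $\G$.
\end{corollary}
\begin{proof}
Points 1--3 follow from the three theorems, with $f=1$, and the monotonicity of the norms. For point 4, the noise that Theorem \ref{thm:example} gives on the triangular lattice is $3$-regular, and $3<p_2$.
\end{proof}

In Example \ref{ex:circle}, $\|\nu\|_p$ is finite for $p>1/s$. So on $\Z^2$ any decay rate $s>1/4$ rules out weak recovery, while decay at every rate $s<1/4$ is compatible with exact recovery. In Example \ref{ex:rot},
\[
\|\nu\|_p^p=\sum_{k\ \rm odd}k^{2-p}\,\Big|\frac{\sin(k\phi/2)}{\sin(\phi/2)}\Big|^p,
\]
which is finite for $p>3$, so Theorem \ref{thm:plane} applies on $\Z^2$.

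\begin{remark}
A heuristic count explains the exponent. Let the noise be uniform on a random subset of size $N^\alpha$ of a cyclic group of order $N$. There is one unknown for every $d$ edges, and each edge carries information $(1-\alpha)\log N$. These balance at $\alpha=1-1/d$. The nontrivial Fourier coefficients have size about $N^{-\alpha/2}$, so their $\ell^p$ norm is of order one at $p=2/\alpha=p_d$.
\end{remark}

\begin{remark}
At $p=p_d$, absolute continuity makes a real difference. For $f=1$ and small $\eps$, the law $\nu'$ in Theorem \ref{thm:example} gives exponential decay by Theorem \ref{thm:noisy}, although $\nu\ll\nu'$ permits exact recovery. We do not know whether weak recovery on $\Z^2$ can be possible for a connected group when $\|\nu\|_4$ itself is finite but large.
\end{remark}

\section{Forests and the density of the observations}\label{sec:forests}

The observations can have a joint density even when the noise has none, because the unknowns supply extra randomness. The following lemma quantifies this. For $\SO(2)$ it amounts to a case of the generalized H\"older inequality of Avram and Brown \cite{AvB}.

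Consider a finite graph $(V,E)$ with oriented edges. Fix $\theta_u$ for $u$ in a set $U\subseteq V$, and let the other $\theta_v$ be independent and uniform. Put $g_e=\theta_u^{-1}\theta_v$ for $e=(u,v)$. For a signed measure $\eta$, define $Q_\eta$ on $\G^E$ by
\[
\int\varphi\,\de Q_\eta=\E\int\varphi\big((g_ez_e)_{e\in E}\big)\prod_{e\in E}\eta(\de z_e)\,.
\]
Thus $Q_\nu$ is the law of the observations given $(\theta_u)_{u\in U}$.

\begin{lemma}\label{lem:forest}
Let $\|\eta\|_p<\infty$. Suppose there is a random set $\cF\subseteq E$ which is a forest after $U$ is identified to one vertex, and such that $\prob(e\in\cF)\ge1-2/p$ for all $e$. Then $Q_\eta$ has a density, whose $L^2$ norm is at most $\|\eta\|_p^{|E|}$.
\end{lemma}
\begin{proof}
By deleting edges from $\cF$ at random, we may assume that $\prob(e\notin\cF)=2/p$ for all $e$. The operator $A_\eta$ preserves each Peter--Weyl summand. Hence there are orthonormal bases $(\varphi_i)$, $(\varphi_i')$ of $L^2(\G)$, each spanning the space of matrix coefficients, with $A_\eta\varphi_i'=\sigma_i\varphi_i$ and $\sigma_i\ge0$. Since $A_\eta$ commutes with left translations, these preserve the eigenspaces of $A_\eta A_\eta^*$. The sum of $|\varphi_i(g)|^2$ over an eigenspace with positive eigenvalue is therefore constant in $g$, and
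\begin{align}
\sum_i\sigma_i^p|\varphi_i(g)|^2=\|\eta\|_p^p\qquad\text{for every }g\in\G\,.\label{eq:diag}
\end{align}
For ${\bf i}=(i_e)_{e\in E}$ put $c({\bf i})=|\E\prod_e\varphi_{i_e}(g_e)|^2$. The integral of $\bigotimes_e\varphi'_{i_e}$ against $Q_\eta$ has squared modulus $c({\bf i})\prod_e\sigma_{i_e}^2$. Matrix coefficients are dense in the continuous functions, so it suffices to show that these numbers have sum at most $\|\eta\|_p^{2|E|}$.

Fix a possible value $F$ of $\cF$. Each component of $F$ contains at most one vertex of $U$, so $(g_e)_{e\in F}$ are independent and uniform. The products $\prod_{e\in F}\varphi_{i_e}(g_e)$ are thus orthonormal random variables. Bessel's inequality in the indices $(i_e)_{e\in F}$, followed by \eqref{eq:diag}, gives
\[
\sum_{\bf i}c({\bf i})\prod_{e\notin F}\sigma_{i_e}^p\le\E\prod_{e\notin F}\sum_i\sigma_i^p|\varphi_i(g_e)|^2=\|\eta\|_p^{p|E\setminus F|}\,.
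\]
By H\"older's inequality with weights $\prob(\cF=F)$,
\[
\sum_{\bf i}c({\bf i})\prod_e\sigma_{i_e}^2\le\prod_F\Big(\sum_{\bf i}c({\bf i})\prod_{e\notin F}\sigma_{i_e}^p\Big)^{\prob(\cF=F)}\le\|\eta\|_p^{2|E|}\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cube}
Let $\nu$ be $p$-regular with $p<p_d$, and let $n$ be large enough. Let $B\subset\Z^d$ be a cube with $n^d$ vertices, and let $Y_B$ denote the observations on the edges with an endpoint in $B$. Then $Y_B$ has a density conditionally on any value of $(\theta_v)_{v\notin B}$.
\end{lemma}
\begin{proof}
Let $U$ be the outer vertex boundary of $B$. Choose a coordinate direction uniformly. The edges in this direction that meet $B$ form disjoint paths of length $n+1$ with both ends in $U$. Remove a uniformly chosen edge from each path, and let $\cF$ consist of what remains of these paths. Then $\prob(e\in\cF)=n/(d(n+1))$, which is at least $1-2/p$ for large $n$ because $1-2/p<1/d$. By Lemma \ref{lem:forest}, $Q_{\nu'}$ has a density, with $\nu'$ as in Definition \ref{def:reg}. Finally, $Q_\nu\ll Q_{\nu'}$.
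\end{proof}

\section{Proof of Theorem \ref{thm:example}}\label{sec:example}

We treat grids and the triangular lattice together. Let the edges be $(x,x+w_j)$, where $w_1,\dots,w_\kappa$ are distinct nonzero vectors in $\{0,1\}^d$ that include $e_1,\dots,e_d$. Put $p_*=2\kappa/(\kappa-1)$.

The noise will be an infinite product of densities at rapidly decreasing scales, as in Kaufman's construction of Salem measures \cite{Kau}. Each factor is a random code. It has a large set of \emph{common} codewords, slightly too many to be decoded, which makes the noise $p_*$-regular. It also has a smaller set of \emph{rare} codewords, whose occasional appearance is enough to make decoding possible.

\subsection{One scale}

Fix $\gamma\in(0,1/\kappa)$ and a large integer $m$, and set
\[
K=\kappa(2m+1),\qquad\gamma'=\frac{\gamma}{8K},\qquad\alpha=1-\frac1\kappa+\gamma',\qquad\beta=1-\frac1\kappa-\gamma,\qquad R=m^3 .
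\]
Let $V_\delta$ be the Haar measure of a ball of radius $\delta$. As $\G$ is a Lie group of positive dimension, $V_\delta\asymp\delta^{\dim\G}\to0$. Take $\lceil V_\delta^{-\alpha}\rceil$ common labels and $\lceil V_\delta^{-\beta}\rceil$ rare labels, and give each label $i$ an independent uniform point $z_i\in\G$. Let $k_i$ be the uniform density on the ball of radius $\delta$ around $z_i$. Let $a$ be the average of the $k_i$ over common labels, and $b$ their average over rare labels.

\begin{lemma}\label{lem:sample}
Let $f$ be bounded and measurable, and let $q>2/\beta$. As $\delta\to0$, both $\|fa-f\|_{p_*}$ and $\|fb-f\|_q$ tend to zero in probability.
\end{lemma}
\begin{proof}
For $2\le q<\infty$ the Schatten class has type $2$ \cite{TJ}: independent centered elements $X_i$ satisfy $\E\|\sum_iX_i\|_q^2\le C_q\sum_i\E\|X_i\|_q^2$. The measures $fk_i$ are independent with mean $f$, and
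\[
\|fk_i\|_q\le\|fk_i\|_{\rm op}^{1-2/q}\,\|fk_i\|_2^{2/q}\le V_\delta^{-1/q}\sup|f|\,.
\]
Therefore $\E\|fb-f\|_q^2=O(V_\delta^{\beta-2/q})$. In the same way, $\E\|fa-f\|_{p_*}^2=O(V_\delta^{\alpha-2/p_*})=O(V_\delta^{\gamma'})$.
\end{proof}

Let $\Lambda_r=\{-r,\dots,r\}^d$, and let $E_r$ be the set of edges with both endpoints in $\Lambda_r$. A \emph{run} is a set of $m$ consecutive edges of $E_R$ in direction $e_1$. For $F\subseteq E_R$, write $F_r=F\cap E_r$, and let $c_r$ be the number of components of $(\Lambda_r,E_r\setminus F)$. The next lemma will show that a wrong decoding must satisfy more constraints than it has degrees of freedom.

\begin{lemma}\label{lem:count}
Let $m$ be large enough, given $d,\kappa,\gamma$. Let $F^*\subseteq F\subseteq E_R$ be such that $F_1\ne\emptyset$ and every run contained in $F$ meets $F^*$. Put $\alpha_e=\beta$ for $e\in F^*$ and $\alpha_e=\alpha$ otherwise. Then, for some $r\le R$,
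\begin{align}
\sum_{e\in F_r}(1-\alpha_e)>c_r-1\,.\label{eq:surplus}
\end{align}
\end{lemma}
\begin{proof}
There is $r\in\{2m,3m,\dots,m^3\}$ with
\begin{align}
|F_r\setminus F_{r-m}|\le\gamma'|F_r|\,.\label{eq:folner}
\end{align}
Otherwise $|F_R|\ge\exp(\gamma'(m^2-1))$, which grows exponentially in $m$, while $|E_R|$ is polynomial in $m$. Fix such an $r$.

Call a vertex a \emph{top} if it is lexicographically largest in its component of $(\Lambda_r,E_r\setminus F)$. Every edge of $E_r$ whose tail is a top belongs to $F$. Call an edge of $F_r$ \emph{spare} if its tail is not a top, and let $S$ be the number of spare edges. A top in $\Lambda_{r-1}$ is the tail of $\kappa$ edges of $F_r$, none of them spare. Any other top, except $(r,\dots,r)$, is the tail of an edge of $F_r\setminus F_{r-1}$. By \eqref{eq:folner},
\begin{align}
c_r-1\le\frac{|F_r|-S}{\kappa}+\gamma'|F_r|\,.\label{eq:tops}
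\end{align}

Let $v$ be the tail of an edge of $F_{r-m}$. Put $v_j=v-je_1$ and
\[
N(v)=\{v_0,\dots,v_m\}\cup\{v_1+e_2,\dots,v_m+e_2\}\subseteq\Lambda_r\,.
\]
We claim that $N(v)$ contains the tail of a spare edge or of an edge of $F^*\cap E_r$. Suppose it contains the tail of no spare edge. Then a vertex of $N(v)$ that is the tail of an edge of $F_r$ is a top; in particular $v_0$ is a top. Assume that $v_j$ is a top, with $j<m$, and that $(v_{j+1},v_j)\notin F$. Then $v_{j+1}$ lies in the component of $v_j$ and is not a top, so the edge from $v_{j+1}$ to $v_{j+1}+e_2$ is not in $F$. Now $v_{j+1}+e_2$ lies in that component and is not a top either, so the edge from it to $v_j+e_2$ is not in $F$. This puts $v_j+e_2$ in the component of the top $v_j$, a contradiction. Hence $(v_{j+1},v_j)\in F$, and $v_{j+1}$ is a top. By induction the run from $v_m$ to $v_0$ lies in $F$, so it meets $F^*$. This proves the claim.

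A given vertex belongs to at most $2m+1$ of the sets $N(v)$. With $S^*=|F^*\cap E_r|$, the claim therefore gives $S+S^*\ge|F_{r-m}|/K\ge|F_r|/(2K)$. Using \eqref{eq:tops} and $\gamma<1/\kappa$,
\[
\sum_{e\in F_r}(1-\alpha_e)-(c_r-1)\ge\gamma(S+S^*)-2\gamma'|F_r|\ge\frac{\gamma|F_r|}{4K}>0\,.\qedhere
\]
\end{proof}

For a nonzero finite measure $\mu\ge0$, take the noise law to be $\mu/\mu(\G)$ and define
\[
\err(\mu)=\inf_{T_1,\dots,T_d}\ \sum_{j=1}^d\E\big\|T_j(Y)-\theta_0^{-1}\theta_{e_j}\big\|_F^2\,,
\]
where the $T_j$ are measurable and matrix-valued.

\begin{lemma}\label{lem:decode}
Fix $\gamma$, numbers $\eps,\tau\in(0,1)$, and a bounded $f\ge0$ with $\int f>0$. If $m$ is large enough, then
\[
\err\big(f\cdot((1-\eps)a+\eps b)\big)<\tau
\]
with probability tending to one as $\delta\to0$.
\end{lemma}
\begin{proof}
To sample noise with density $(1-\eps)a+\eps b$ on $E_R$, draw independent labels $i(e)$, rare with probability $\eps$ and uniform within their class. Then set $Z_e=z_{i(e)}\zeta_e$, with $\zeta_e$ uniform in the $\delta$-ball around the identity. Let $\prob_1$ be the resulting law, given the points $z_i$. Let $\prob_f$ be its normalized reweighting by $\prod_{e\in E_R}f(Z_e)$; under $\prob_f$ the noise has the law in the statement. By Lemma \ref{lem:sample}, $\int fa$ and $\int fb$ tend to $\int f$ in probability. So, with probability tending to one, two things hold: $\prob_f\le C\,\prob_1$ with $C$ independent of $\delta$, and under $\prob_f$ the labels are independent and rare with probability at least $\eps/2$.

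Call a labelling $i'$ of $E_R$ \emph{valid} if it is injective, every run contains a rare label, and there is $\theta'\in\G^{\Lambda_R}$ such that
\begin{align}
\big\|Y_ez_{i'(e)}^{-1}-(\theta'_u)^{-1}\theta'_v\big\|_F\le\delta\qquad\text{for all }e=(u,v)\in E_R\,.\label{eq:valid}
\end{align}
The decoder picks a valid labelling $i'$ and returns $Y_ez_{i'(e)}^{-1}$ for the edges $e=(0,e_j)$. If there is none, it returns the identity.

The true labelling $i$ satisfies \eqref{eq:valid} with $\theta'=\theta$. Under $\prob_f$, some run lacks a rare label with probability at most $(2R+1)^d(1-\eps/2)^m$, which is small for large $m$. The loss is bounded, and it is at most $d\delta^2$ if $i'=i$ on the edges $(0,e_j)$. By Markov's inequality it is therefore enough to prove the following under $\prob_1$, averaged over the points: with probability tending to one, $i$ is injective and every valid $i'$ agrees with $i$ on the edges $(0,e_j)$.

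Injectivity is clear, since both classes of labels grow without bound. Condition on $\theta$, $\zeta$ and an injective $i$. The points are still independent and uniform, and the observations on $E_R$ involve only the points with true labels. We use \eqref{eq:valid} through one consequence, the \emph{cycle condition}: around a cycle of length $l$, the product of the elements $(Y_ez_{i'(e)}^{-1})^{\pm1}$ is within $l\delta$ of the identity.

\smallskip\noindent\emph{Step 1: only true labels occur on $E_1$.} For a valid $i'$, let $F$ be the set of edges whose label is not in $i(E_R)$, and let $F^*$ consist of those among them with a rare label. If $F_1\neq\emptyset$, Lemma \ref{lem:count} gives $r$ satisfying \eqref{eq:surplus}. The number of possibilities for $r$, $F_r$, $F^*\cap E_r$ and the restriction of $i'$ to $E_r\setminus F$ is bounded independently of $\delta$. Fix one of them that satisfies \eqref{eq:surplus}. There remain at most $\prod_{e\in F_r}2V_\delta^{-\alpha_e}$ choices of distinct labels on $F_r$.

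Choose a spanning tree of $(\Lambda_r,E_r)$ with exactly $c_r-1$ edges in $F$. Each of the other $|F_r|-c_r+1$ edges of $F_r$ closes a cycle with the tree. For a given choice of labels, the points on these edges are uniform, and independent of each other, of the observations, and of the points on the tree. The cycle condition confines each of them to a ball of radius $|E_r|\delta$. So the expected number of choices that satisfy the cycle conditions is at most
\[
C\,V_\delta^{\,\sum_{e\in F_r}(1-\alpha_e)-(c_r-1)}\,,
\]
which tends to zero by \eqref{eq:surplus}.

\smallskip\noindent\emph{Step 2: the true labels are in the right places.} Take a unit square in $\Lambda_1$ and assign four distinct labels from $i(E_R)$ to its edges. There are boundedly many ways to do so. If one of the labels is not a true label of this square, its point is independent of the other three points and of the four observations. The cycle condition then has probability at most $V_{4\delta}$. Together with Step 1, this shows that with probability tending to one, every valid $i'$ uses the same set of labels as $i$ on every unit square in $\Lambda_1$. The edge $(0,e_j)$ is the only common edge of two such squares. Since $i$ is injective, $i'$ agrees with $i$ on it.
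\end{proof}

\subsection{Passing to the limit}

The infimum defining $\err(\mu)$ may be restricted to continuous functions of finitely many observations, since these are dense in $L^2$. Thus $\err$ is an infimum of weakly continuous functions of $\mu$, and is upper semicontinuous. For positive measures, convergence in $\|\cdot\|_{\rm op}$ implies weak convergence, by the Peter--Weyl theorem.

Assume $\eps<1/4$ and put $\eps_k=2^{-k}\eps$. Fix exponents $p=q_1>q_2>\cdots$ tending to $p_*$. Fix small $\gamma_k\downarrow0$ such that $\beta_k=1-1/\kappa-\gamma_k$ satisfies $q_k>2/\beta_k$. Starting from $f_0=f$, we choose densities $a_k,b_k$ as above, with $\gamma=\gamma_k$, and set
\[
f_k=f_{k-1}\cdot\big((1-\eps_k)a_k+\eps_kb_k\big),\qquad f_{j,k}=f_j\,a_{j+1}\cdots a_k\quad(0\le j\le k)\,.
\]
These functions are bounded. Given any $\tau_k>0$, Lemmas \ref{lem:sample} and \ref{lem:decode} let us choose first $m$, then $\delta$, and then the points, so that
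\begin{align}
\|f_k-f_{k-1}\|_{q_k}\le\tau_k,\qquad\max_{j<k}\|f_{j,k}-f_{j,k-1}\|_{p_*}\le\tau_k,\qquad\err(f_k)<\frac1k\,.\label{eq:choice}
\end{align}
By semicontinuity there is $\rho_k>0$ such that $\err(\mu)<1/k$ whenever $\mu\ge0$ and $\|\mu-f_k\|_{\rm op}\le\rho_k$. We take $\tau_k=2^{-k}\min(\eps,\rho_1,\dots,\rho_{k-1})$. In particular $\int f_k\ge1-\eps$, so the induction can continue.

By \eqref{eq:choice}, as $k\to\infty$ the measures $f_k$ and $f_{j,k}$ converge weakly to positive measures $\mu$ and $\mu_j$, with
\[
\|\mu-f_j\|_{q_{j+1}}\le\eps_j,\qquad\|\mu_j-f_j\|_{p_*}\le\eps_j\qquad(j\ge0)\,.
\]
Also $\|\mu-f_j\|_{\rm op}\le\rho_j$ for all $j\ge1$, so $\err(\mu)=0$. Under the noise $\nu=\mu/\mu(\G)$, each $\theta_0^{-1}\theta_{e_j}$ is therefore almost surely a function of $Y$. Translating and multiplying along paths gives exact recovery.

Next, $f_k\ge(1-\eps_j)f_{j,k}$, because $\prod_{i>j}(1-\eps_i)\ge1-\eps_j$. Hence $\mu-(1-\eps_j)\mu_j$ is a positive measure, and its mass is $O(\eps_j)$. A set that is null for all $\mu_j$ is thus null for $\mu$. Choose $t_j>0$ with $\sum_{j\ge1}t_j\|\mu_j\|_{p_*}\le\eps$, and let $\mu'=\mu_0+\sum_{j\ge1}t_j\mu_j$. Then
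\[
\mu\ll\mu',\qquad\|\mu'-f\|_{p_*}\le2\eps,\qquad\|\mu-f\|_p\le\eps,\qquad\|\mu\|_q<\infty\ \text{ for all }q>p_*\,.
\]
Normalizing $\mu$ and $\mu'$ changes the two distances by at most $C(f)\eps$. As $\eps$ is arbitrary, points 1 and 2 follow. Point 3 requires one more condition in \eqref{eq:choice}, which is checked in Appendix \ref{app:decay}.\qed

\section{Proof of Theorem \ref{thm:plane}}\label{sec:plane}

The usual Mermin--Wagner argument rotates the unknowns by a slowly varying amount. With singular noise, the rotated configuration is typically excluded by the observations. We therefore give the observer additional data, which can only help, and integrate out some of the unknowns. This is done twice: first to obtain a posterior with a density, and then to make that density smooth outside a sparse set. The idea of confining non-smoothness to a subcritical percolation is from \cite{ISV}.

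\subsection{A checkerboard}

Tile $\Z^d$ by cubes of side $n$, with $n$ as in Lemma \ref{lem:cube}, and color them as a checkerboard. Call the black cubes \emph{sites} and the white cubes \emph{blocks}, and write $B\sim t$ if the block $B$ and the site $t$ share a face. Every edge either lies inside a site or has an endpoint in exactly one block.

For each site $t$, let $\xi_t$ be the unknown at its lowest corner, and reveal the \emph{offsets} $\xi_t^{-1}\theta_v$, $v\in t$. Given the offsets, the $\xi_t$ are independent and uniform, and the observations inside sites say nothing about them. Given also the $\xi_t$, the vectors $Y_B$ are independent. By Lemma \ref{lem:cube} each has a density, which is an invariant function of $(\xi_t)_{t\sim B}$. Fix a finite, jointly measurable version of this density, the same for all blocks up to translation. Let $W_B$ be the invariant function of $(\xi_t)_{t\sim B}$ obtained by inserting the observed $Y_B$ and offsets.

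To prove point 1, place the checkerboard so that $x$ lies in a site $t$. If $y$ is far enough from $x$, it lies outside $t$ and the adjacent blocks. Condition on $Y$, the offsets, and all unknowns outside these cubes. Then $\xi_t$ has a density, proportional to $\prod_{B\sim t}W_B$. Hence so does $\theta_x^{-1}\theta_y$. Since $\Haar$ has no atoms, point 1 follows.

From now on $d=2$ and $\G$ is connected. Using squares of side $n$ or $n+1$, we can arrange that $x$ and $y$ both lie in sites. Indeed, if one of these sides does not divide some coordinate of $y-x$, then by sliding the board in that direction we can choose the parity of the number of boundaries between $x$ and $y$. If both sides divide both coordinates, we use the odd side, and then $x$ and $y$ have the same color. Let $\bar x,\bar y$ be the two sites. We may assume that they are far apart.

The quantity $\Delta(x,y)$ is the supremum of its analogues for finite sets of observations, and any finite set embeds in a large torus. So it suffices to work with a periodic checkerboard, whose squares form the graph $\T=(\Z/4J\Z)^2$, and to prove a bound uniform in large $J$. Distances below are graph distances in $\T$.

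Give the site $(i,j)$, where $i+j$ is even, the type $(i\bmod2,\ (i+j)/2\bmod2)$, and number the types $1,\dots,4$. Each block $B$ has exactly one adjacent site $t_j(B)$ of each type $j$. Give each block an auxiliary independent uniform variable $\xi_B$. Given the observations and offsets, $\xi=(\xi_v)_{v\in\T}$ has density proportional to
\begin{align}
\prod_BW_B\big(\xi_B^{-1}\xi_{t_1(B)},\dots,\xi_B^{-1}\xi_{t_4(B)}\big)\,.\label{eq:post}
\end{align}
All we will use about the functions $W_B$ is that they are measurable and locally determined.

\subsection{Smoothing the posterior}

We will declare some blocks \emph{bad}. The \emph{clusters} are the components of the graph on $\T$ formed by the edges incident to bad blocks. Isolated vertices count as clusters.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $r_0$, and for every $\eps>0$ a constant $C$ independent of $J,x,y$, such that the following holds. The observations and offsets can be enlarged to data $\cD$ that determine a set of bad blocks and a set $\cE$ of sites, with $\bar x,\bar y\notin\cE$, such that:
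\begin{enumerate}
\item Given $\cD$, the variables $(\xi_v)_{v\notin\cE}$ have density proportional to $\Gamma\cdot\prod_{t\in\cE}\psi_t^4$. Here $\psi_t\ge0$ is a smooth invariant function of $(\xi_B)_{B\sim t}$, with $C^2$ norm at most $C$. The function $\Gamma$ is a product of nonnegative measurable invariant factors, each involving only the variables of one cluster.
\item For every site $t$, $\E[\psi_t(\xi)^{-4};\,t\in\cE]\le C$.
\item The events $\{B\text{ is bad}\}$ are independent for blocks at mutual distances greater than $r_0$. Each has probability at most $\eps$, unless $B$ is within distance $r_0$ of $\bar x$ or $\bar y$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are four rounds. In round $j$ we try to integrate out the sites of type $j$, and add to $\cE$ those for which this succeeds. Before round $j$, the posterior density of the remaining variables will be proportional to
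\begin{align}
\Gamma\cdot\prod_{t\in\cE}\psi_t^4\cdot\prod_{B\text{ not bad}}W_B^{(j)}\big(\xi_B^{-1}\xi_{t_j(B)},\dots,\xi_B^{-1}\xi_{t_4(B)}\big)\,,\label{eq:inv}
\end{align}
with $\Gamma$ and $\psi_t$ as in point 1. To start, let $\cE=\emptyset$ and $W_B^{(1)}=W_B$. Declare the blocks adjacent to $\bar x$ or $\bar y$ bad, and put their factors from \eqref{eq:post} in $\Gamma$.

\smallskip\noindent\emph{The data revealed in round $j$.} We use two large constants $M,N$, which depend on $j$. Fix a sequence $u_1,u_2,\dots$ of smooth functions $\G\to[0,M]$ that is $L^1$-dense among the measurable functions $\G\to[0,M]$. Fix also a smooth $\chi\ge0$ with
\[
\chi(s)=0\ \text{ for }s\le2/M,\qquad s-3/M\le\chi(s)^4\le(s-1/M)_+\ \text{ for all }s\,.
\]
Call a site $t$ of type $j$ \emph{active} if none of its four blocks is bad. For such $t$ and $B\sim t$, put
\[
f_B(g)=W_B^{(j)}\big(g,\xi_B^{-1}\xi_{t_{j+1}(B)},\dots,\xi_B^{-1}\xi_{t_4(B)}\big)\,.
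\]
Reveal the least index $k_B$ such that $\|u_{k_B}-f_B\wedge M\|_{L^1}\le M^{-4}/4$. Given the earlier data, this index is a measurable function of $(\xi_B^{-1}\xi_{t_i(B)})_{i>j}$. Let $W_B^{(j+1)}$ be the indicator that this function takes the revealed value. Define
\[
\Phi_t=\int\prod_{B\sim t}(f_B\wedge M)(\xi_B^{-1}g)\,\Haar(\de g),\qquad U_t=\int\prod_{B\sim t}u_{k_B}(\xi_B^{-1}g)\,\Haar(\de g)\,.
\]
Neither involves $\xi_t$, and replacing the four factors one at a time gives $|\Phi_t-U_t|\le1/M$. Let $\psi_t=\chi(U_t)$ if all four indices are at most $N$, and $\psi_t=0$ otherwise. Then $\psi_t$ belongs to a fixed finite family of smooth invariant functions of $(\xi_B)_{B\sim t}$. For every configuration consistent with the revealed indices,
\begin{align}
\Phi_t-4/M\le\chi(U_t)^4\le\Phi_t,\qquad\text{and}\qquad\Phi_t\ge1/M\ \text{ if }\psi_t>0\,.\label{eq:sandwich}
\end{align}
Finally, toss a coin, independently for each active $t$, and reveal the outcome. Its success probability is the value at the true configuration of
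\[
q_t=\frac{\psi_t^4}{\Phi_t}\prod_{B\sim t}\frac{(f_B\wedge M)(\xi_B^{-1}\xi_t)}{f_B(\xi_B^{-1}\xi_t)}\in[0,1]\,,
\]
where $0/0=0$.

\smallskip\noindent\emph{The new posterior.} By Bayes' formula, \eqref{eq:inv} is multiplied by the indicators $W_B^{(j+1)}$, by $q_t$ for each success, and by $1-q_t$ for each failure. An active site has no bad block, and no other site of type $j$ shares a block with it. So, if the coin at $t$ succeeds, the only factors involving $\xi_t$ are $q_t$ and the $f_B(\xi_B^{-1}\xi_t)$, and
\[
\int q_t\prod_{B\sim t}f_B(\xi_B^{-1}\xi_t)\,\Haar(\de\xi_t)=\psi_t^4\,.
\]
We integrate out $\xi_t$ and add $t$ to $\cE$.

If the coin fails, or if $t$ has type $j$ and is not active, declare all blocks adjacent to $t$ bad. Move their $W$ factors into $\Gamma$, together with $1-q_t$ if there was a coin. These factors are invariant, and their variables lie in the cluster of $t$. This restores the form \eqref{eq:inv}. The sites $\bar x,\bar y$ are never active, and the functions $W_B^{(5)}$ are constants, so point 1 holds after the fourth round. By \eqref{eq:sandwich} we have $q_t\le M\psi_t^4$, which gives point 2.

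\smallskip\noindent\emph{Bad blocks are rare.} Generate the coins from independent uniform variables. Everything constructed at a vertex of $\T$ is then a function of the unknowns, noise, auxiliary variables and coin variables within a bounded distance. The bound is absolute, because there are only four rounds. This gives the independence in point 3. It also shows that, away from $\bar x$ and $\bar y$, the law of the construction near a site depends only on its type and on the side of the squares.

Suppose the constants of the earlier rounds are fixed. At an active site, the true configuration almost surely satisfies
\[
0<f_B(\xi_B^{-1}\xi_t)<\infty\quad(B\sim t),\qquad\int\prod_{B\sim t}f_B(\xi_B^{-1}g)\,\Haar(\de g)>0\,,
\]
since \eqref{eq:inv} gives no mass to the set where this fails. As $M\to\infty$, $\Phi_t$ increases to the last integral. By \eqref{eq:sandwich}, $q_t\to1$ almost surely if the restriction to indices at most $N$ is dropped. We can therefore choose $M$, and then $N$, so that a site away from $\bar x,\bar y$ is active with a failed coin with probability at most $\eps/85$.

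A block is bad after round $j$ only if the coin at its site of type $j$ failed, or one of the four blocks at that site was already bad. Away from $\bar x,\bar y$, the probability of being bad after four rounds is thus at most $(1+4+16+64)\eps/85=\eps$.
\end{proof}

\subsection{The spin wave}

We finish with a logarithmic rotation of the kind used in \cite{Pfi,AMMSS}, made constant on clusters.

A self-avoiding path of length $k$ inside a cluster contains at least $ck-C$ bad blocks that are at distance more than $r_0$ from each other and from $\bar x,\bar y$, where $c,C>0$ are absolute. There are at most $4^k$ paths of length $k$ from a given vertex. Fix $\eps$ small enough in Lemma \ref{lem:smooth}. Then the diameter of the cluster of any given vertex has an exponential tail, uniformly in the vertex and in $J,x,y$.

Let $L=\dist(\bar x,\bar y)/2$, and define the $\cD$-measurable function
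\[
h_v=\max_{v'\text{ in the cluster of }v}\Big(1-\frac{\log(1+\dist(v',\bar x))}{\log(1+L)}\Big)_+\,.
\]
It is constant on clusters, $h_{\bar x}=1$, and $\prob(h_{\bar y}\ne0)\le C\ee^{-cL}$. For a site $t$ at distance $r$ from $\bar x$, let $\omega_t=\max_{B,B'\sim t}|h_B-h_{B'}|$. Let $\rho_t$ be one plus the largest diameter of the clusters of its four blocks. Then $\omega_t=0$ unless $\rho_t\ge r-L$, and always
\[
\omega_t\log(1+L)\le\log\frac{r+2}{1+(r-\rho_t)_+}\le\frac{(1+\rho_t)^2}{1+r}\,.
\]
There are $O(1+r)$ sites at distance $r$, and $\rho_t$ has an exponential tail. Summing separately over $r\le2L$ and $r>2L$, we get
\begin{align}
\sum_t\big(\E\,\omega_t^4\big)^{1/2}\le\frac{C}{\log L}\,.\label{eq:energy}
\end{align}

Fix $g\in\G$. Since $\G$ is compact and connected, $g=\exp X$ for some $X$ in its Lie algebra with $\|X\|_F\le C$. Condition on $\cD$, and write $\langle\cdot\rangle$ for the posterior expectation. The flow $\xi_v\mapsto\exp(sh_vX)\,\xi_v$ preserves the product Haar measure, and it preserves $\Gamma$ because $h$ is constant on clusters. Let $\partial$ denote differentiation along the flow, and put $w=\prod_{t\in\cE}\psi_t$. By integrating $\partial(w^4)$ over $s\in[0,1]$, we see that the posterior and its image at time one are at total variation distance at most
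\begin{align}
\frac{\int\Gamma\,|\partial(w^4)|}{2\int\Gamma w^4}=2\,\big\langle|\partial\log w|\big\rangle\,.\label{eq:tv}
\end{align}

For finite $k$, the function $\Gamma\wedge k$ is bounded and constant along the flow, so $\int(\Gamma\wedge k)\,\partial(w^3\partial w)=0$. The function $\partial(w^3\partial w)$ vanishes where $w=0$, and elsewhere equals $w^4\big(4(\partial\log w)^2+\partial^2\log w\big)$. Letting $k\to\infty$, monotone convergence gives
\[
4\,\big\langle(\partial\log w)^2\big\rangle\le\sum_{t\in\cE}\big\langle|\partial^2\log\psi_t|\big\rangle\,.
\]
As $\psi_t$ is invariant, its derivatives along the flow do not change if a constant is subtracted from $h$. The $C^2$ bound therefore gives $|\partial^2\log\psi_t|\le C\omega_t^2\psi_t^{-2}$. Take expectations and use the Cauchy--Schwarz inequality, point 2 of Lemma \ref{lem:smooth}, and \eqref{eq:energy}:
\[
\E\big\langle(\partial\log w)^2\big\rangle\le C\sum_t\E\big[\omega_t^2\psi_t^{-2};\,t\in\cE\big]\le\frac{C}{\log L}\,.
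\]
If $h_{\bar y}=0$, the flow at time one maps $(\xi_{\bar x},\xi_{\bar y})$ to $(g\xi_{\bar x},\xi_{\bar y})$. Hence \eqref{eq:tv} yields, uniformly in $g$,
\[
\E\,\big\|{\rm Law}(g\xi_{\bar x},\xi_{\bar y}\mid\cD)-{\rm Law}(\xi_{\bar x},\xi_{\bar y}\mid\cD)\big\|_{\TV}\le\frac{C}{\sqrt{\log L}}\,.
\]
Now average over $g\sim\Haar$, which makes $(g\xi_{\bar x})^{-1}\xi_{\bar y}$ uniform. The law of $\xi_{\bar x}^{-1}\xi_{\bar y}$ given $\cD$ is thus within expected distance $C/\sqrt{\log L}$ of $\Haar$. The same holds for $\theta_x^{-1}\theta_y$, which differs from it by revealed offsets on the left and right. Since $\cD$ contains the observations and $L\asymp\|x-y\|$, point 2 follows.\qed

\appendix

\section{Proof of Theorem \ref{thm:noisy}}

It suffices to consider the observations in a finite box containing $x$ and $y$. We first show that, after $x$ and $y$ are identified, the edges of the box can be partitioned into $d$ forests. By the theorem of Nash-Williams \cite{NW}, a loopless multigraph has such a partition if every set of $s\ge1$ vertices spans at most $d(s-1)$ edges.

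A nonempty finite set $S\subset\Z^d$ spans at most $d|S|-\sum_jl_j\le d(|S|-1)$ edges, where $l_j$ is the number of lines in direction $e_j$ that meet $S$. We must improve this to $d(|S|-2)$ when $x,y\in S$. If $S$ is disconnected, apply the bound to each component. If $S$ is connected, some coordinate takes at least three values on $S$, because $\|x-y\|_\infty\ge2$. Then $\sum_jl_j\ge3(d-1)+1\ge2d$, as required.

Choosing one of the $d$ forests uniformly gives $\prob(e\in\cF)=1/d=1-2/p_d$. So Lemma \ref{lem:forest} applies, with $U=\{x,y\}$ and $p=p_d$, to every subgraph of the box that contains $x$ and $y$.

Let $P$ be the law of $(\theta_x^{-1}\theta_y,Y)$. It is multilinear in the noise laws of the edges. Write $\nu=\Haar+\eta$ on each edge, expand, and group the terms according to the component $A$ of $x$ in the graph of edges that carry $\eta$. This gives $P=\sum_AP_A$, a sum over the connected subgraphs containing $x$. In $P_A$, the noise measure is $\eta$ on the edges of $A$, $\Haar$ on the other edges that touch $A$, and $\nu$ on the rest. An observation with noise $\Haar$ does not depend on the unknowns, so $A$ is decoupled from its complement.

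If $y\notin A$, multiply all unknowns in $A$ on the left by a common uniform element. This shows that $P_A$ is the product of $\Haar$ and a measure on the observations. If $y\in A$, then $P_A$ is the product of a signed measure for $(\theta_x^{-1}\theta_y,(Y_e)_{e\in A})$ and a probability measure for the other observations. Conditioning on $\theta_x,\theta_y$ and applying Lemma \ref{lem:forest}, we find that $|P_A|$ has total mass at most $\|\eta\|_{p_d}^{|A|}$, where $|A|$ is the number of edges.

The linear map that subtracts from a measure the product of $\Haar$ with its $Y$-marginal annihilates the terms of the first kind. It at most doubles the total variation of the others. Therefore
\[
\Delta(x,y)\le\sum_{A\ni x,y}\|\eta\|_{p_d}^{|A|}\,.
\]
In bond percolation with parameter $q=1/(2d)$, a given $A$ with $k$ edges is the cluster of $x$ with probability at least $q^k(1-q)^{(2d-2)k+2d}\ge(2\ee d)^{-k}/4$. So there are at most $4(2\ee d)^k$ such subgraphs. Summing over $k\ge\|x-y\|_1$ completes the proof.\qed

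\section{Fourier decay in Theorem \ref{thm:example}}\label{app:decay}

Let $\G=\SO(2)$ and let $f_0$ be a step function. Then every $f_k$ is a step function, so $\hat f_k(n)=O(1/|n|)$. Put $s_k=\beta_k/2-\gamma_k$, which is positive for small $\gamma_k$ and increases to $1/p_*$. We claim that \eqref{eq:choice} can be supplemented by
\begin{align}
|\hat f_k(n)-\hat f_{k-1}(n)|\le\tau_k|n|^{-s_k}\qquad\text{for all }n\ne0\,.\label{eq:decay}
\end{align}

Fix $s\in(s_k,\beta_k/2)$. The product of $f_{k-1}$ with the uniform density on a $\delta$-ball has $L^1$ norm at most $C$ and variation at most $C/\delta$, with $C$ independent of $\delta$. Its $n$-th Fourier coefficient is therefore bounded by $C\min(1,(\delta|n|)^{-1})\le C(\delta|n|)^{-s}$. Each of $f_{k-1}a_k$ and $f_{k-1}b_k$ is an average of at least $c\delta^{-\beta_k}$ independent functions of this form, with mean $f_{k-1}$. By Hoeffding's inequality, \eqref{eq:decay} fails with probability at most
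\[
8\sum_{n\ne0}\exp\big(-c\,\tau_k^2\,\delta^{2s-\beta_k}|n|^{2(s-s_k)}\big)\,,
\]
which tends to zero with $\delta$. This proves the claim. Summing \eqref{eq:decay} over $k>j$ gives $|\hat\mu(n)|\le|\hat f_j(n)|+|n|^{-s_j}=O(|n|^{-s_j})$ for every $j\ge1$, which is point 3.\qed

\end{document}
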